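# Inverse Correlated Equilibrium with Bounded Computation: Tight Sample Bounds under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse correlated equilibrium aims to generalize from a few observations of strategic play by assuming that utilities are linear in known features. The baseline is to ignore the features and replay the observations. In two-player games with $A$ actions and at most $A$ features, replay preserves swap regret to within $\varepsilon$ after $O(A\log A/\varepsilon^2)$ observations.

We show that, under the Learning with Errors (LWE) assumption, no algorithm running in time polynomial in the game size and $1/\varepsilon$ improves this worst-case bound by more than a constant factor. This holds even when the demonstrated behavior is an exact correlated equilibrium.

The obstacle is computational. For $K$ features in $[-1,1]$, we give an algorithm that uses $O(\log(2K)\log A/\varepsilon^4)$ observations and, for fixed $\varepsilon$, quasi-polynomial time. Under a subexponential Module-LWE assumption, quasi-polynomial time is necessary at small constant $\varepsilon$. For features and weights in the Euclidean unit ball, the algorithm runs in polynomial time for each fixed $\varepsilon$ and uses $O(\log A/\varepsilon^4)$ observations, which is optimal for small $\varepsilon$ and $A\ge\varepsilon^{-4}$.

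## 1 Introduction

A utility function is often much simpler than the behavior it induces. Inverse optimal control exploits this: when rewards are linear in a few features, an efficient learner can match an expert from a number of demonstrations that does not grow with the number of actions [2].

Waugh, Ziebart and Bagnell [17] carried this idea to games. They ask for a distribution over joint-actions whose swap regret, under every linear utility, is at most that of the demonstrated behavior. They give two estimators, the second designed to generalize from less data than the first. Their later work [18] characterizes the regret-preserving distributions exactly, by a polytope whose description is exponentially large for swap regret.

The statistical guarantee for these estimators comes from a union bound over deviations. For swap regret it asks for order $A\log A/\varepsilon^2$ observations, and with that many the empirical distribution already works [4]. The guarantee therefore shows no saving from knowing the features. Babichenko, Barman and Peretz [4] prove that the empirical distribution needs $\Omega(A)$ samples and that testing for correlated equilibrium needs $\Omega(\sqrt A)$. Neither bound applies to a learner that may output any distribution. Work on recovering payoffs [5, 13] concerns a different task.

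This paper asks whether an efficient learner can use the features to save data, and answers the question in the worst case under lattice assumptions. For two players and $K\le A$ features, the results are as follows.

| Features | Accuracy $\varepsilon$ | Time | Observations | Source |
|---|---|---|---|---|
| box or Euclidean | any | $\mathrm{poly}(A,1/\varepsilon)$ | $O(A\log A/\varepsilon^2)$ | replay [4, 18] |
| box or Euclidean | $A^{-\nu}$, fixed $\nu\in(0,1]$ | $\mathrm{poly}(A,1/\varepsilon)$ | $\Omega(A\log A/\varepsilon^2)$ | Theorem 1, under LWE |
| box | small constant | $\exp((\ln A)^{\tau'})$, $\tau'<\tau<2$ | $\Omega(A\log A/\varepsilon^2)$ | Theorem 2, under Module-LWE with exponent $\tau$ |
| box | any | $A^{O(\log(2K)/\varepsilon^2)}$ | $O(\log(2K)\log A/\varepsilon^4)$ | Theorem 3 |
| Euclidean | any | $A^{O(1/\varepsilon^2)}$ | $O(\log A/\varepsilon^4)$ | Theorem 3 |
| Euclidean | small, at least $A^{-1/4}$ | unlimited | $\Omega(\log A/\varepsilon^4)$ | Theorem 4 |

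Theorems 1 and 2 match replay in both $A$ and $\varepsilon$, including the logarithm.

Several ideas come from earlier work. Gaps between efficient and unrestricted sample complexity were shown for classification in [7, 8]. Expressing lattice decryption by quadratic inequalities is due to Klivans and Sherstov [12]; see also [16]. Our constant-accuracy construction adapts the inner-product protocol of Aaronson and Wigderson [1], turned into vectors as in [3]. The statistical core of our algorithm, multiplicative weights over convex constraints with one sample per round, appears in the hypothesis-selection work of Kale, Shaeiri and Talwar [10], which follows [6]. To it we add a small set of utilities that controls all the others, and a log-loss guarantee. The main new construction is a game in which every approximate correlated equilibrium reveals a secret, while the demonstrations reveal secrets only slowly.

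Section 2 gives background. Section 3 states the problem and the results and presents the algorithm. Section 4 proves the lower bounds.

## 2 Background

### 2.1 Game Theory

**Definition 1.** A **game with linear utilities** $\Xi$ has $N$ players, finite action sets $A_i$, joint-actions $\mathcal A=\times_iA_i$, and feature vectors $f_i(a)\in\mathbb R^K$. Under weights $w$, player $i$ has utility $u_i(a|w)=\langle f_i(a),w\rangle$.

The game is given as a table of $|\Xi|=N|\mathcal A|$ feature vectors. We write $A=\max_i|A_i|\ge2$. Two normalizations keep utilities in $[-1,1]$.

**Definition 2.** In the **box** setting, $\|f_i(a)\|_\infty\le1$, the weight set is $W=\{w:\|w\|_1\le1\}$, and $\kappa=\ln(2K)$. In the **Euclidean** setting, $\|f_i(a)\|_2\le1$, $W=\{w:\|w\|_2\le1\}$, and $\kappa=1$. The **feature norm** is $\|\cdot\|_\infty$ or $\|\cdot\|_2$, respectively.

The box setting is that of [17]. Let $\rho_i(a,y)=f_i(y,a_{-i})-f_i(a)$. This vector has feature norm at most $2$.

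**Definition 3.** The **swap regret** of player $i$ under a distribution $\sigma$ on $\mathcal A$ is
$$R_i(\sigma|w)=\max_{\phi:A_i\to A_i}\ \mathbb E_{a\sim\sigma}\langle\rho_i(a,\phi(a_i)),w\rangle .$$
The distribution is an **$\varepsilon$-correlated equilibrium** for $w$ if $R_i(\sigma|w)\le\varepsilon$ for all $i$. It is **exact** if this holds with $\varepsilon=0$.

### 2.2 The Principle of Maximum Entropy

Let $H(\sigma)=-\sum_a\sigma(a)\ln\sigma(a)$. Over a compact convex set of distributions on $\mathcal A$, the maximum of $H$ equals the smallest worst-case log-loss that any predictor can guarantee against that set [9]. We use this value as the benchmark for prediction.

### 2.3 Learning with Errors

Given a dimension $d$, let $q$ be the least prime that is at least $d^4$, so $q\le2d^4$. A *noise term* is a centered Gaussian of standard deviation $d$, rounded to the nearest integer. An algorithm *distinguishes* two sources of independent samples if its acceptance probabilities on them differ by at least $1/20$ for all large $d$.

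**Assumption 1 (LWE [15]).** Let $s\in\mathbb Z_q^d$ be uniform. No randomized $\mathrm{poly}(d)$-time algorithm distinguishes uniform pairs from pairs $(c,\langle c,s\rangle+e \bmod q)$, where $c$ is uniform and $e$ is a noise term.

**Assumption 2 (Module-LWE [14] with exponent $\tau\in(1,2)$).** Let $k$ range over powers of two, let $d=k^2$ and $\mathcal R=\mathbb Z_q[X]/(X^k+1)$, and let $s\in\mathcal R^k$ be uniform. No randomized algorithm running in time $2^{k^\tau}=2^{d^{\tau/2}}$ distinguishes uniform pairs from pairs $(c,\sum_jc_js_j+e)$, where $c\in\mathcal R^k$ is uniform and the coefficients of $e$ are independent noise terms.

Only Theorem 2 uses Assumption 2.

## 3 The Inverse Correlated Equilibrium Problem

**Problem.** A learner receives $\Xi$, an accuracy $\varepsilon\in(0,1)$, and $m$ independent observations from an unknown distribution $\sigma^*$. It outputs the table of a distribution $\hat\sigma$ on $\mathcal A$.

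The goal of [17], measured against the true behavior, is the following.

**Property 1.** A distribution $\sigma$ **$\varepsilon$-preserves the quality** of $\sigma^*$ if $R_i(\sigma|w)\le R_i(\sigma^*|w)+\varepsilon$ for all players $i$ and all $w\in W$.

Our upper bounds achieve Property 1 for arbitrary $\sigma^*$. Our lower bounds apply even to a weaker goal.

**Property 2.** A learner **imitates equilibria** in $\Xi$ if, for every $w^*\in W$ and every exact correlated equilibrium $\sigma^*$ for $w^*$, its output is an $\varepsilon$-correlated equilibrium for $w^*$ with probability at least $2/3$.

Below, $c>0$ and $\varepsilon_0>0$ are absolute constants, which we do not optimize.

**Theorem 1.** *Suppose Assumption 1 holds. Fix either setting and a rational $\nu\in(0,1]$, and let $\varepsilon=1/\lceil A^\nu\rceil$. No learner running in time $\mathrm{poly}(A,K,1/\varepsilon)$ imitates equilibria from $m\le cA\ln A/\varepsilon^2$ observations in all two-player games with $A$ sufficiently large and $K\le A^\nu$.*

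**Theorem 2.** *Suppose Assumption 2 holds with exponent $\tau$. Fix $\tau'\in(1,\tau)$ and a rational $\varepsilon\le\varepsilon_0$. In the box setting, no learner running in time $\exp((\ln A)^{\tau'})$ imitates equilibria from $m\le cA\ln A/\varepsilon^2$ observations in all two-player games with $A$ sufficiently large and $K\le A$.*

**Theorem 3.** *In either setting, for any number of players and any $\delta\in(0,1)$, there is a learner that uses*
$$m=O\!\left(\frac{\kappa\ln|\Xi|}{\varepsilon^4}+\frac{\ln(1/\delta)}{\varepsilon^2}\right)$$
*observations and $|\Xi|^{O(\kappa/\varepsilon^2)}\,\mathrm{poly}(K,\ln(1/\delta))$ arithmetic operations, counting $\exp$ and $\ln$. For every $\sigma^*$, its output $\varepsilon$-preserves the quality of $\sigma^*$ with probability at least $1-\delta$. Its expected log-loss on a fresh observation is at most $H_\varepsilon+\varepsilon+\delta\ln|\mathcal A|$, where $H_\varepsilon$ is the maximum entropy among distributions that $\varepsilon$-preserve the quality of $\sigma^*$.*

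**Theorem 4.** *Let $\varepsilon\le\varepsilon_0$ and $A\ge\varepsilon^{-4}$. In the Euclidean setting there is a two-player game with $A$ actions and $K\le A$ features in which any learner that imitates equilibria needs $\Omega(\ln A/\varepsilon^4)$ observations, whatever its running time.*

On the games of Theorem 1, an unrestricted learner therefore needs only $O(A^{4\nu}\ln^2A)$ observations, while an efficient one needs $\Omega(A^{1+2\nu}\ln A)$. Here $\nu$ may be arbitrarily small.

### 3.1 Replaying the Demonstrations

**Lemma 1 (cf. [4, 18]).** *With $m=O((A\ln A+\ln(NK/\delta))/\varepsilon^2)$ observations, the empirical distribution $\tilde\sigma$ $\varepsilon$-preserves the quality of $\sigma^*$ with probability at least $1-\delta$.*

*Proof.* It suffices that, for each of the at most $NA^A$ pairs $(i,\phi)$, the empirical mean of $\rho_i(a,\phi(a_i))$ be within $\varepsilon$ of its expectation in feature norm. In the box setting, Hoeffding's inequality bounds the failure probability for one pair by $2Ke^{-m\varepsilon^2/8}$. In the Euclidean setting the expected error is at most $2/\sqrt m$, so McDiarmid's inequality gives $e^{-m\varepsilon^2/32}$ once $m\ge16/\varepsilon^2$. Take a union bound. ∎

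Feature regret matching, the first estimator of [17], has the same regrets as $\tilde\sigma$ and inherits this bound. In the regimes of Theorems 1 and 2, and under their assumptions, it is thus already sample-optimal among polynomial-time learners up to a constant factor.

### 3.2 A Small Set of Witnesses

Property 1 quantifies over a continuum of weights. We replace the continuum by the possible iterates of a short run of online learning, in the spirit of Zhang's covering argument [19].

We use the following standard fact about online gradient descent [20] and exponentiated gradient [11]. For each $k$ there is a deterministic rule that computes $w_t\in W$ from $g_1,\dots,g_{t-1}$ in time $\mathrm{poly}(k,K)$ and guarantees
$$\sum_{t=1}^k\langle g_t,w-w_t\rangle\le6\sqrt{\kappa k}\qquad\text{for all }w\in W,\tag{1}$$
whenever every $g_t$ has feature norm at most $4$.

**Definition 4.** For $\alpha\in(0,1)$, let $k=\lceil36\kappa/\alpha^2\rceil$. The **witness set** $W_i(\alpha)$ consists of all iterates $w_1,\dots,w_k$ that this rule can produce when each $g_t$ has the form $\rho_i(a,y)-\rho_i(a',y')$.

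The set depends only on the game and $\alpha$, and it has at most $k|\mathcal A|^{4k}$ elements.

**Lemma 2.** *For any distributions $\sigma,\sigma'$, the function $\Gamma(w)=R_i(\sigma|w)-R_i(\sigma'|w)$ satisfies*
$$\max_{w\in W}\Gamma(w)\le\max_{w\in W_i(\alpha)}\Gamma(w)+\alpha.$$

*Proof.* Fix $w\in W$ and a deviation $\phi$ attaining $R_i(\sigma|w)$. At step $t$, let $\phi_t$ attain $R_i(\sigma'|w_t)$. Draw $a\sim\sigma$ and $a'\sim\sigma'$, and give the rule
$$g_t=\rho_i(a,\phi(a_i))-\rho_i(a',\phi_t(a_i')).$$
Conditionally on the past, $\mathbb E\langle g_t,w\rangle\ge\Gamma(w)$ and $\mathbb E\langle g_t,w_t\rangle\le\Gamma(w_t)$. Taking expectations in (1) gives $\Gamma(w)\le\frac1k\sum_t\mathbb E\,\Gamma(w_t)+\alpha$. Every $w_t$ lies in $W_i(\alpha)$. ∎

This already gives an approximation scheme for the maximum entropy problem behind [17], in which $\tilde\sigma$ is given. Maximize $H(\sigma)$ subject to $R_i(\sigma|w)\le R_i(\tilde\sigma|w)$ for all $i$ and all $w\in W_i(\varepsilon)$. Each left side is a sum of at most $A$ maxima of at most $A$ linear functions, so this is a convex program of size $|\Xi|^{O(\kappa/\varepsilon^2)}$. Its solution $\varepsilon$-preserves the quality of $\tilde\sigma$, and has at least the entropy of any distribution that preserves it exactly.

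### 3.3 Learning from Few Observations

We cannot afford to estimate the demonstrator's regrets. Instead we adjust the Lagrange multipliers of the maximum entropy program directly, using one fresh observation per step.

Index the pairs $(i,w)$ with $w\in W_i(\varepsilon/2)$ by $j=1,\dots,M$. Let $G_j$ be the convex hull of the functions $a\mapsto\frac14\langle\rho_i(a,\phi(a_i)),w\rangle$. These functions take values in $[-\frac12,\frac12]$. Write $\sigma[g]$ for the mean of $g$ under $\sigma$, and put
$$F_j(\sigma)=\max_{g\in G_j}\sigma[g]=\tfrac14R_i(\sigma|w).$$

> **Algorithm 1**
>
> Let $\eta=\varepsilon/24$, $\ B=\ln\big(M(1+\varepsilon^{-1}\ln|\mathcal A|)/\delta\big)$, $\ m=\lceil B/\eta^2\rceil$, and $\lambda_{1,j}=\eta m\varepsilon/M$.
>
> For $t=1,\dots,m$:
> 1. Find $g_{t,j}\in G_j$ such that $\sigma_t\propto\exp(-\sum_j\lambda_{t,j}g_{t,j})$ satisfies $\sigma_t[g_{t,j}]\ge F_j(\sigma_t)-\eta/4$ for all $j$.
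> 2. Read observation $a^t$ and let $x_{t,j}=\sigma_t[g_{t,j}]-g_{t,j}(a^t)$.
> 3. Let $\lambda_{t+1,j}=\lambda_{t,j}(1+\eta x_{t,j})$.
>
> Output $\hat\sigma=\frac1m\sum_t\sigma_t$.

*Proof of Theorem 3.* The sample bound follows from $\ln M=O(\kappa\ln|\Xi|/\varepsilon^2)$. The form of $\sigma_t$ gives $\sum_j\lambda_{t,j}x_{t,j}=H(\sigma_t)+\ln\sigma_t(a^t)$. Summing the updates,
$$0<\sum_j\lambda_{m+1,j}=\eta m\varepsilon+\eta\sum_t\big(H(\sigma_t)+\ln\sigma_t(a^t)\big)\le\eta m(\varepsilon+\ln|\mathcal A|).\tag{2}$$

*Quality.* The upper bound in (2) gives $\sum_t\ln(1+\eta x_{t,j})\le B$ for each $j$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\frac1m\sum_tx_{t,j}\le\eta+\frac{B}{\eta m}\le2\eta.$$
Given the past, $x_{t,j}$ lies in an interval of length $1$ and has mean at least $F_j(\sigma_t)-F_j(\sigma^*)-\eta/4$. Apply the Azuma–Hoeffding inequality, a union bound, and the convexity of $F_j$. With probability at least $1-\delta$, for all $j$,
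$$F_j(\hat\sigma)-F_j(\sigma^*)\le2\eta+\eta/4+\sqrt{B/(2m)}\le3\eta=\varepsilon/8.$$
So the excess regret is at most $\varepsilon/2$ on the witnesses. By Lemma 2 it is at most $\varepsilon$ on $W$.

*Log-loss.* The lower bound in (2) and the concavity of $H$ give $-\frac1m\sum_t\ln\sigma_t(a^t)\le H(\hat\sigma)+\varepsilon$. Because $a^t$ is independent of $\sigma_t$ and $-\ln$ is convex, the expectation of the left side is at least the expected log-loss of $\hat\sigma$. The quality guarantee gives $\mathbb E H(\hat\sigma)\le H_\varepsilon+\delta\ln|\mathcal A|$.

*Running time.* To carry out step 1, minimize the convex function
$$\Psi=\ln\sum_a\exp\Big(-\sum_j\lambda_{t,j}g_j(a)\Big)$$
over $g_j\in G_j$. Each $G_j$ is a linear image of the stochastic matrices on $A_i$.

Put $\zeta=\eta/4$, and suppose the condition of step 1 fails for some $j$. Move $g_j$ a fraction $\xi=\min(1,\zeta/\lambda_{t,j})$ of the way to a function attaining $F_j$ at the current distribution. By Hoeffding's lemma, $\Psi$ falls by at least
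$$\xi\lambda_{t,j}\zeta-\tfrac12(\xi\lambda_{t,j})^2\ge\tfrac12\zeta\min(\lambda_{t,j},\zeta).$$
Hence any point that is closer to optimal than the smallest of these amounts satisfies step 1. Since $\lambda_{t,j}/\lambda_{1,j}\in[2^{-m},2^m]$, the ellipsoid method finds such a point in $\mathrm{poly}(M,|\mathcal A|,K,m)$ operations. ∎

## 4 Lower Bounds

The hard game has many *sites*, each with a hidden label. Playing an equilibrium at a site requires knowing its label, and learning one label from play takes order $\ln A/\varepsilon^2$ observations of that site. In Theorems 1 and 2 there are $A/2$ sites, and all labels are encrypted under one short key contained in $w^*$. An unrestricted learner can pool evidence about the key across sites. An efficient learner can do no better than treat the sites separately.

### 4.1 A Game That Checks Labels

Fix integers $r,\ell\ge2$. The sites are the $n=r^3$ triples $v=(v_0,v_1,v_2)\in[r]^3$. The labels are the $L=2^\ell-1$ nonzero strings $S\in\{0,1\}^\ell$. For $z\in\{0,1\}^\ell$, write $\chi_S(z)=(-1)^{S\cdot z}$.

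**Definition 5.** A **checker** has a finite set $\Pi$ of proofs. To each site $v$ and proof $\pi$ it assigns a label $D(v,\pi)$ and a vector $h(v,\pi)\in\mathbb R^{K_0}$ of feature norm at most $1$. A vector $w_0$ in the weight set of $\mathbb R^{K_0}$ **certifies** labels $(S_v)$ **with margin** $\gamma\in(0,1]$ if the penalties $p(v,\pi)=\langle h(v,\pi),w_0\rangle$ satisfy:

- $p(v,\pi)\ge0$ always;
- $p(v,\pi)\ge\gamma$ whenever $D(v,\pi)\ne S_v$;
- each site $v$ has a proof $\pi_v$ with $p(v,\pi_v)=0$.

It follows that $D(v,\pi_v)=S_v$, and all penalties are at most $1$. Given a checker and $\varepsilon\le\gamma/720$, put $\beta=360\varepsilon$. Then $\beta\le\gamma/2\le\frac12$. We define the **checking game** as follows.

Player 2 has zero features and chooses $y=(g,\iota,e,z)\in[r]\times\{1,2\}\times[r]\times\{0,1\}^\ell$. Let $I_v(y)=1$ if $g=v_0$ and $e=v_\iota$, and let $I_v(y)=0$ otherwise.

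Player 1 has three kinds of action, with unscaled payoffs $U$:

- A **site** $v$ pays $I_v-1$.
- The **exit** pays $0$.
- A **test** $(j,\pi,S)$ consists of a pair $j\in[r]^2$, a proof and a label. Against $y$, put $v=(g,j_1,j_2)$ and $D=D(v,\pi)$. The test pays
$$I_v-1+I_v\cdot\Big(\mathbf 1[S\ne D]\big(\beta-\chi_D(z)+\chi_S(z)\big)-p(v,\pi)\Big).\tag{3}$$

We call the exit and the tests **challenges**. Each challenge comes in two copies, indexed by $\theta'\in\{\pm1\}$. There is a hidden sign $\theta$, and copy $\theta'$ receives the additional payoff $(\theta\theta'-1)/2$. Thus the *right* copy pays as listed, and the *wrong* copy pays one less. Duplicates of the exit copies may be added to reach any larger number of actions.

These payoffs are linear in the required sense. Each has the form $U=b_0+b_1\theta+\langle h',w_0\rangle$, where $|b_0|\le\frac52$, $|b_1|\le\frac12$, and $h'$ is zero or $-h(v,\pi)$. Set
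$$f_1=\tfrac13(b_0,b_1,h'),\qquad w^*=\tfrac13(1,\theta,w_0).$$
Then $f_1$ has feature norm at most $1$, $w^*\in W$, $K=K_0+2$, and $u_1=U/9$. The feature table is computed from the checker and $\beta$ alone.

The demonstrator $\sigma^*$ picks a uniform site $v$ and recommends it to player 1. To player 2 it recommends $(v_0,\iota,v_\iota,z)$, where $\iota$ is uniform and, independently,
$$\Pr[z\mid v]=2^{-\ell}\big(1+\beta\chi_{S_v}(z)\big).$$
By orthogonality of characters, every label $S$ satisfies
$$\mathbb E[\chi_S(z)\mid v]=\beta\,\mathbf 1[S=S_v].\tag{4}$$

**Lemma 3.** *If $w_0$ certifies $(S_v)$ with margin $\gamma$, then $\sigma^*$ is an exact correlated equilibrium for $w^*$.*

*Proof.* Player 2 is indifferent. Condition on player 1 being recommended $v$. Obeying pays $0$, and no site or exit pays more.

Consider a test $(j,\pi,S)$. Since $g=v_0$, its site is the fixed triple $v'=(v_0,j_1,j_2)$. The large parenthesis in (3) is independent of $I_{v'}$, and by (4) its mean is at most $2\beta-p(v',\pi)$. There are three cases.

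- If $v'\ne v$, then $\mathbb E I_{v'}\le\frac12$, so the expected payoff is at most $-\frac12+\beta\le0$.
- If $v'=v$ and $D\ne S_v$, it is at most $2\beta-\gamma\le0$.
- If $v'=v$ and $D=S_v$, then by (4) it is $-p(v,\pi)\le0$.

Wrong copies pay less still. ∎

### 4.2 Equilibria Reveal Secrets

A **guess** is either a sign $\theta'$, which is correct if $\theta'=\theta$, or a pair $(v,S)$, which is correct if $S=S_v$.

From any distribution $\sigma$ on joint-actions $(x,y)$ we extract a guess in polynomial time. For each site $v$, choose a label $\hat S_v$ maximizing
$$\mathbb E_\sigma\big[\mathbf 1[x=v]\,I_v(y)\,\chi_S(z)\big].$$
Then draw player 1's action $x$ from $\sigma$. If $x$ is a challenge, guess its copy index. If $x$ is a site, guess $(x,\hat S_x)$.

**Lemma 4.** *Suppose $w_0$ certifies $(S_v)$ with margin $\gamma$. If $\sigma$ is an $\varepsilon$-correlated equilibrium for $w^*$, the extracted guess is correct with probability at least $9/10$.*

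*Proof.* In units of $U$, no deviation gains more than $9\varepsilon$. We use three deviations.

First, replace each wrong copy by the corresponding right copy. This shows that $\Pr[x\text{ is a wrong copy}]\le9\varepsilon$.

Second, replace each site by the right copy of the exit. This shows that $\Pr[x\text{ is a site},\ I_x=0]\le9\varepsilon$.

Third, let $\mathcal B=\{v:\hat S_v\ne S_v\}$. Replace each $v\in\mathcal B$ by the right copy of the test $((v_1,v_2),\pi_v,\hat S_v)$. On outcomes with $x=v$ and $I_v=1$, the gain is $\beta-\chi_{S_v}(z)+\chi_{\hat S_v}(z)$. By the choice of $\hat S_v$, the character terms have nonnegative total contribution over these outcomes. On outcomes with $x=v$ and $I_v=0$, the site paid $-1$ and the test pays at least $-3$. Therefore
$$\beta\Pr[x\in\mathcal B,\ I_x=1]-2\cdot9\varepsilon\le9\varepsilon .$$

The guess is wrong with probability at most $18\varepsilon+27\varepsilon/\beta\le36\varepsilon/\beta=1/10$. ∎

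The learner may concentrate on whichever site it knows best. We must therefore show that the observations determine no label at all, even at the luckiest site.

**Lemma 5.** *There is an absolute constant $C$ with the following property. Let $\ell\ge38$ and $n\le2^{36\ell}$. Let $\theta$ and the labels $S_v$ be uniform, mutually independent, and independent of the checker. If $m\le n\ln L/(C\beta^2)$, then any guess computed from the game and $m$ observations of $\sigma^*$ is correct with probability at most $0.51$.*

*Proof.* Let $v^t$ and $z^t$ be the site and string in observation $t$, and define
$$\Lambda_{v,S}=\prod_{t:\,v^t=v}\big(1+\beta\chi_S(z^t)\big).$$
Given the game and the observations, $\theta$ is uniform, and $S_v=S$ has probability $\Lambda_{v,S}/\sum_{S'}\Lambda_{v,S'}$.

For $b=\pm160$ and $|x|\le\frac12$, Taylor's theorem gives $(1+x)^b\le1+bx+C'x^2$ with an absolute constant $C'$. Put $C=160+C'$. Conditionally on the labels, the observations are independent and each visits $v$ with probability $1/n$. So by (4),
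$$\mathbb E\,\Lambda_{v,S}^{\,b}\le(1+C\beta^2/n)^m\le L .$$
By Markov's inequality, $\Lambda_{v,S}\notin[L^{-1/4},L^{1/4}]$ has probability at most $2L^{-39}$.

There are $nL\le2^{37\ell}\le L^{38}$ pairs $(v,S)$. Hence, except with probability $2/L$, all $\Lambda_{v,S}$ lie in this interval. In that case every label at every site has posterior probability at most $L^{-1/2}$, so every guess has posterior probability at most $\frac12$ of being correct. The total is at most $\frac12+\frac2L\le0.51$. ∎

By Lemmas 3 and 4, a learner that imitates equilibria yields a correct guess with probability at least $\frac23\cdot\frac9{10}=0.6$ whenever the labels are certified. All three lower bounds come from comparing $0.6$ with $0.51$.

*Proof of Theorem 4.* Take the largest $r$ for which $n=r^3$ satisfies $1440\,\varepsilon\sqrt n\le1$, and let $\ell=\lfloor\frac14\log_2A\rfloor$. For small $\varepsilon_0$ we have $r\ge2$, $\ell\ge38$, $n=\Theta(\varepsilon^{-2})$, and $n\le\sqrt A\le2^{36\ell}$.

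Let $\Pi$ be the set of labels, with $D(v,\pi)=\pi$. Writing $\mathbf e_{v,S}$ for the standard basis of $\mathbb R^{nL}$, put
$$h(v,\pi)=\tfrac1{\sqrt2}\big(n^{-1/2},\,-\mathbf e_{v,\pi}\big),\qquad w_0=\tfrac1{\sqrt2}\Big(1,\ n^{-1/2}\sum_v\mathbf e_{v,S_v}\Big).$$
Then $p(v,\pi)=\mathbf 1[\pi\ne S_v]/(2\sqrt n)$. So this one fixed checker certifies every choice of labels, with margin at least $720\varepsilon$.

The game has $O(A^{5/6})$ actions and features, and we pad it to $A$ actions. Draw $\theta$ and the labels uniformly. Lemma 5 forces $m>n\ln L/(C\beta^2)=\Omega(\ln A/\varepsilon^4)$. ∎

### 4.3 Encrypting the Labels

In the last proof $w_0$ stored every label, which limited the number of sites to order $\varepsilon^{-2}$. Storing only a key removes this limit.

*The common reduction.* Given $d$ and an integer $t\le d$, put
$$\mu=\lfloor\log_2d\rfloor,\qquad \ell=t\mu,\qquad r=2^{12\ell},\qquad n=2^{36\ell},\qquad A=2n.$$
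Both checkers below have $|\Pi|\le2^{10\ell}$. Player 1 then has $2(r^2|\Pi|L+1)\le n$ challenges, and player 2 has $2r^22^\ell\le n$ actions. We pad player 1 to exactly $A$ actions.

For large $d$ we have $\ln A\le38\ln L$. With $c=1/(76\cdot360^2C)$, the bound $m\le cA\ln A/\varepsilon^2$ therefore implies the sample condition of Lemma 5.

The distinguisher's input will provide, for each site $v$, public data $c_v$ and a vector $b_v\in\mathbb Z_q^t$. In the *uniform case* the $b_v$ are uniform and independent of everything else. In the *noisy case* each $b_v$ is a linear function of the secret $s$, determined by $c_v$, plus $t$ noise terms. We call the value of this linear function the *pad* of $v$.

The distinguisher draws $\theta$ and the labels uniformly. It reads $S_v$ as $t$ digits in $\{0,\dots,2^\mu-1\}$ and forms
$$\bar b_v=b_v+\Delta S_v \bmod q,\qquad\Delta=\lfloor q/2^\mu\rfloor\ge d^3 .$$
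Each proof $\pi$ will specify a candidate pad. To compute $D(v,\pi)$, subtract this candidate from $\bar b_v$ and decode each coordinate to the digit $x$ for which $\Delta x$ is nearest modulo $q$. If all digits are zero, return a fixed label instead.

In the noisy case, all noise terms have magnitude at most $d^2$ with probability $1-nt\,e^{-\Omega(d^2)}=1-o(1)$. On this event the true pad decodes to $S_v$ at every site.

The checker will depend only on the pairs $(c_v,\bar b_v)$. The distinguisher builds the game and samples $m$ observations from $\sigma^*$, which it can do because it knows the labels. It runs the learner within its time bound, extracts a guess, and accepts if the guess is correct. If the learner returns no distribution, it rejects.

In the uniform case the checker is independent of $\theta$ and the labels, so the acceptance probability is at most $0.51$ by Lemma 5. In the noisy case it is at least $0.6-o(1)$, provided some $w_0$ certifies the labels with margin at least $720\varepsilon$ whenever the true pads decode correctly. The difference exceeds $1/20$ for large $d$. It remains to supply the checkers and verify the parameters.

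*Proof of Theorem 1.* Let $t=\lceil1/\nu\rceil$, and give each site $t$ LWE samples, with vectors $c_{v,1},\dots,c_{v,t}$. Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$ and put $Q=dq^2$.

Let $\Pi=\{0,\dots,Q\}^t$, so $|\Pi|\le(4d^9+1)^t\le2^{10\ell}$ for large $d$. The candidate pad of $\pi$ is $\pi\bmod q$. The proof $\pi_v$ lists the integer inner products $\langle c_{v,j},s\rangle$, so its candidate is the true pad. With $\bar s=(1,s)$ and $x_j=(\pi_j,-c_{v,j})$, define
$$w_0=\frac{\bar s\otimes\bar s}{(d+1)^2q^2},\qquad h(v,\pi)=\frac1{4tQ^2}\sum_{j=1}^tx_j\otimes x_j .$$
Here $\|w_0\|_2\le\|w_0\|_1\le1$. Also $\|x_j\|_2\le2Q$, so $\|h\|_\infty\le\|h\|_2\le1$. The checker is therefore valid in both settings. Its penalty is
$$p(v,\pi)=\frac{\sum_j\big(\pi_j-\langle c_{v,j},s\rangle\big)^2}{4tQ^2(d+1)^2q^2}.$$
This is zero for $\pi=\pi_v$. Otherwise the numerator is a positive integer, so the penalty is at least $\gamma=1/(1024\,t\,d^{28})$.

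Since $A^\nu\ge(d/2)^{36}$, for large $d$ we have $720\varepsilon\le\gamma$ and $K=(d+1)^2+2\le A^\nu$. Since $t$ is constant, $A$ and $1/\varepsilon$ are polynomial in $d$. The distinguisher thus runs in time $\mathrm{poly}(d)$, contradicting Assumption 1. ∎

*Proof of Theorem 2.* Let $d=k^2$ and $t=k$. Give each site one Module-LWE sample, and let $b_v$ be the coefficient vector of its second component. Represent ring elements by polynomials of degree less than $k$ over the field $\mathbb Z_q$.

Let $\Pi$ be the set of polynomials of degree at most $2k-2$, so $|\Pi|\le(2d^4)^{2k}\le2^{10\ell}$. The candidate pad of $\pi$ is $\pi\bmod(X^k+1)$. Let $\pi_v=\sum_jc_{v,j}s_j$, computed in $\mathbb Z_q[X]$ without reduction. Its candidate is the true pad.

Index coordinates by pairs $(\xi,\omega)\in\mathbb Z_q\times\mathbb Z_q^k$, and define
$$w_0(\xi,\omega)=\tfrac1q\,\mathbf 1\big[\omega=(s_1(\xi),\dots,s_k(\xi))\big],$$
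$$h(v,\pi)(\xi,\omega)=\mathbf 1\Big[\pi(\xi)\ne\sum_jc_{v,j}(\xi)\,\omega_j\Big].$$
Then $\|w_0\|_1=1$ and $\|h\|_\infty\le1$. The penalty $p(v,\pi)$ is the fraction of points $\xi$ at which $\pi$ and $\pi_v$ differ. It is zero for $\pi=\pi_v$ and at least $1-2k/q\ge\frac12$ otherwise. So $\gamma=\frac12$, and any $\varepsilon\le1/1440$ is allowed.

Finally, $K=q^{k+1}+2\le A$ and $\ln A=O(k\ln k)$. The distinguisher runs in time polynomial in $A$ and $\exp((\ln A)^{\tau'})$, which is $2^{o(k^\tau)}$. This contradicts Assumption 2. ∎

## 5 Conclusion and Future Work

Known features let a learner imitate a correlated equilibrium from a number of observations logarithmic in the size of the game. Under LWE, this saving is unavailable in the worst case to algorithms that are polynomial in both the game size and $1/\varepsilon$: up to a constant factor, they need as much data as replay.

At fixed accuracy the answer depends on the normalization. Euclidean features admit a polynomial-time learner with logarithmic sample size. For two players and at most $A$ box features, time $\exp(O(\ln^2A))$ suffices. At small constant accuracy, the exponent $2$ cannot be lowered if Assumption 2 holds for every $\tau<2$.

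The hard games are artificial, and it would be useful to know which natural classes of games avoid the obstacle. We have not determined whether the exponent $1/\varepsilon^2$ in the Euclidean running time is optimal. Our lower bounds also rely on passive observation, and they leave open what a learner gains by choosing which recommendations to observe.
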